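# A Short Proof of the 1.6853 Bound for Single Machine Scheduling with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-preemptive scheduling of jobs with release dates on one machine, with total weighted completion time as the objective. Goemans, Queyranne, Schulz, Skutella and Wang analyzed sequencing by pairwise independent random α-points drawn from a truncated exponential density. They proved that its expected cost is at most 1.6853 times the value of two linear programming relaxations. We give a short, self-contained proof of their theorem, with the same algorithm and the same constant. It rests on an exact formula for the completion times and on one exact expectation.

A further argument from the same formula shows that independence is unnecessary and that the constant can be lowered. With other truncation points, the guarantee is 1.675 under arbitrary dependence and 1.633 under pairwise independence. The bound 1.633 also applies to the gap of the relaxations, and to on-line scheduling against an oblivious adversary.

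**Keywords:** scheduling, LP relaxation, α-points, randomized rounding, on-line algorithm

## 1 Introduction

In the problem $1|\,r_j\,|\sum w_jC_j$, one machine must process a set $N=\{1,\dots,n\}$ of jobs without interruption. Job $j$ has an integral processing time $p_j>0$, an integral release date $r_j\ge 0$ and a weight $w_j>0$. The cost of a schedule is the weighted sum of its completion times, and OPT denotes the least cost.

Phillips, Stein and Wein [9] introduced the conversion of preemptive schedules by means of α-points, the times at which an α-fraction of a job has been processed. Chekuri, Motwani, Natarajan and Stein [2] and Goemans [5] chose α at random. Goemans, Queyranne, Schulz, Skutella and Wang [6] drew a separate $\alpha_j$ for each job. Their main theorem bounds the expected cost by 1.6853 times the value of two equivalent LP relaxations. Skutella [10] surveys the method, and Jäger [7] extends the analysis to stochastic processing times.

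The problem has an approximation scheme [1], so the lasting interest of the constant lies in the quality of the relaxations and in on-line scheduling. For both, $e/(e-1)\approx1.582$ is a lower bound [6, 11]. The optimal competitive ratio can be approximated in principle [8], but we know of no explicit upper bound below 1.6853 in the literature.

The analysis in [6] has three stages.

1. A four-step routine converts the preemptive schedule, and the idle time it creates is accounted for.
2. For a fixed job, the others are split into two classes. The α-point, the mean busy time and the completion time bound are each rewritten in these terms.
3. Two integral inequalities for the density are proved and applied in two rounds of conditioning.

Our proof reads the completion time off a single busy period. The contribution of each job is then bounded by a function whose expectation is *exactly* a truncated linear function (Lemma 3.2). The theorem follows by comparing two sums term by term. The value of the relaxations is also obtained directly, without integrality of the transportation problem or an interchange argument.

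Several ingredients are not ours. The results of Section 2 are due to Dyer and Wolsey [3], Goemans [4] and the authors of [6]. The inequality in Lemma 3.1 is Corollary 3.2 of [6] in other notation and goes back to [2]. The estimate (8) is also from [6], and the queueing view of the algorithm appears, for example, in [7]. We prove all of these facts below.

The exact formula retains information that the conversion routine discards. We use it to bound the idle time by slicing the jobs into unit layers. This argument and the resulting bounds, shown in Table 1, are new to our knowledge.

| Joint distribution of the $\alpha_j$ | Goemans et al. [6] | This paper |
|---|---|---|
| one common α | 1.7451 | 1.675 |
| arbitrary | – | 1.675 |
| pairwise independent | 1.6853 | 1.633 |

*Table 1: Bounds on the ratio of expected cost to LP value. In each entry, the $\alpha_j$ have the truncated exponential density (6) with a suitable parameter.*

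Section 2 treats the relaxations. Sections 3.1 and 3.2 complete the proof of the theorem of [6], and a reader interested only in that proof may stop there. Section 3.3 proves the improved bounds, and Section 3.4 gives their algorithmic consequences.

## 2 Relaxations

Number the jobs so that $w_1/p_1\ge\dots\ge w_n/p_n$. The preemptive *LP schedule* always runs the released, unfinished job of smallest index. Let $\eta_k(t)$ be the fraction of job $k$ that it has processed by time $t$, and let $\iota(t)$ be its idle time up to $t$. Then

$$t=\iota(t)+\sum_{k\in N}p_k\,\eta_k(t).\tag{1}$$

For $0<x\le1$, the *$x$-point* of $j$ is $t_j(x):=\min\{t:\eta_j(t)\ge x\}$. The *mean busy time* $M_j:=\int_0^1t_j(x)\,dx$ is the average of the times at which $j$ is processed. Put

$$Z:=\sum_{j\in N}w_j\,(M_j+p_j/2).$$

The *span* of a job is the interval from its start to its completion in the LP schedule.

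**Lemma 2.1.** *The span of $j$ contains no idle time. Any other job $k$ that is processed during this span is processed entirely within one interruption of $j$.*

*Proof.* Job $j$ is available throughout its span. Hence the machine is busy, and $k<j$. So $j$ does not run between the release and the completion of $k$. $\square$

In this situation we say that $j$ *encloses* $k$.

Fix $i$, and consider a maximal time interval in which the LP schedule processes only jobs from $\{1,\dots,i\}$, without idling. We call the set $S$ of jobs processed there a *block*. No job of $\{1,\dots,i\}$ is waiting just before or just after the interval. The interval is therefore $[r(S),r(S)+p(S)]$, where $r(S):=\min_{j\in S}r_j$ and $p(S):=\sum_{j\in S}p_j$, and it contains all processing of $S$. Thus

$$\sum_{j\in S}p_jM_j=p(S)\big(r(S)+p(S)/2\big)\qquad\text{for every block }S.\tag{2}$$

The blocks obtained for $i$ partition $\{1,\dots,i\}$. Give each of them the coefficient $w_i/p_i-w_{i+1}/p_{i+1}$, reading the last ratio as $0$ if $i=n$. Summing over $i$ yields numbers $\lambda_S\ge0$ such that

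$$\sum_{j\in N}w_jz_j=\sum_{\text{blocks }S}\lambda_S\sum_{j\in S}p_jz_j\qquad\text{for all }z\in\mathbb R^N.\tag{3}$$

Both relaxations minimize $\sum_jw_j(z_j+p_j/2)$. The *mean busy time relaxation*, with value $Z_R$, has the constraints

$$\sum_{j\in S}p_jz_j\ge p(S)\big(r(S)+p(S)/2\big)\qquad(\emptyset\ne S\subseteq N).\tag{R}$$

The *preemptive time-indexed relaxation*, with value $Z_D$, has variables $y_{j\tau}\ge0$ for integers $r_j\le\tau<H$. Here $H$ is an integer no smaller than the minimum makespan. Its constraints are

$$\sum_jy_{j\tau}\le1,\qquad\sum_\tau y_{j\tau}=p_j,\qquad p_jz_j=\sum_\tau(\tau+\tfrac12)\,y_{j\tau}.\tag{D}$$

**Theorem 2.2.** $Z=Z_R=Z_D\le\mathrm{OPT}$.

*Proof.* Equations (2) and (3) give $Z\le Z_R$.

If $p(S)$ units of work are done at rate at most 1, and none before $r(S)$, their mean time is at least $r(S)+p(S)/2$. Applied to a solution of (D), spread evenly within each slot $[\tau,\tau+1)$, this gives $Z_R\le Z_D$. Applied to a non-preemptive schedule, it gives $Z_R\le\mathrm{OPT}$.

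The LP schedule switches jobs only at integer times. It ends at $r(S)+p(S)$ for some block $S$, and no schedule can end sooner. It therefore defines a solution of (D) with $z=M$, so $Z_D\le Z$. $\square$

## 3 Schedules from Random α-Points

Given $\alpha_1,\dots,\alpha_n\in(0,1]$, let $T_j:=t_j(\alpha_j)$. These times are distinct, since the LP schedule is processing $j$ just before $T_j$. Also, $T_k\le t$ holds if and only if $\alpha_k\le\eta_k(t)$.

The *$(\alpha_j)$-schedule* runs the jobs non-preemptively in order of increasing $T_j$, each as early as possible. The *delayed schedule* does the same but does not start $j$ before $T_j$. In other words, job $j$ joins a first-in, first-out queue at time $T_j$.

From now on, $C_j$ denotes the completion time of $j$ in the delayed schedule. Since $T_j\ge r_j$, this schedule is feasible, and every upper bound on $C_j$ also holds for the $(\alpha_j)$-schedule.

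### 3.1 Completion times

Define

$$h(\alpha,\eta):=\begin{cases}1+\alpha&\text{if }\alpha\le\eta,\\ \eta&\text{otherwise.}\end{cases}$$

**Lemma 3.1.** *For every job $j$ there is a job $l$ with $T_l\le T_j$ such that*

$$C_j=\iota(T_l)+\sum_{k\in N}p_k\Big(\eta_k(T_l)+\mathbf 1[T_l\le T_k\le T_j]\Big).\tag{4}$$

*The factor multiplying $p_k$ is at most $h(\alpha_k,\eta_k(T_j))$. Hence*

$$C_j\le\iota(T_j)+\sum_{k\in N}p_k\,h\big(\alpha_k,\eta_k(T_j)\big).\tag{5}$$

*Proof.* Among $j$ and the jobs before it, let $l$ be the last one that starts exactly when it joins the queue. The first job does so, hence $l$ exists. From $T_l$ until $C_j$ the machine runs, without a pause, the jobs $k$ with $T_l\le T_k\le T_j$. Expanding $T_l$ by (1) gives (4).

If the indicator is 1, then $\eta_k(T_l)\le\alpha_k\le\eta_k(T_j)$, so the factor is at most $1+\alpha_k=h(\alpha_k,\eta_k(T_j))$. If it is 0, the factor is at most $\eta_k(T_j)\le h(\alpha_k,\eta_k(T_j))$. $\square$

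For $c\ge e/(e-1)$, let $\delta:=\ln\frac c{c-1}\le1$ and define the density

$$g_c(x):=(c-1)e^x\ \text{ for }0<x\le\delta,\qquad g_c(x):=0\ \text{ otherwise.}\tag{6}$$

Its tail is $F(x):=\Pr[\alpha>x]=c-(c-1)e^x$ for $0\le x\le\delta$, and $F(x)=0$ for $x\ge\delta$.

**Lemma 3.2.** *If $\alpha$ has density $g_c$, then $\mathrm E[h(\alpha,\eta)]=c\min\{\eta,\delta\}$ for all $\eta\in[0,1]$.*

*Proof.* For $\eta\le\delta$, the expectation is

$$(c-1)\int_0^\eta(1+x)e^x\,dx+\eta F(\eta)=(c-1)\eta e^\eta+\eta F(\eta)=c\eta.$$

For $\eta\ge\delta$, we have $h(\alpha,\eta)=1+\alpha=h(\alpha,\delta)$ almost surely. $\square$

In particular, $\mathrm E[1+\alpha]=c\delta$.

### 3.2 The bound 1.6853

**Theorem 3.3** ([6, Theorem 3.9]). *Let $\gamma\approx0.4835$ be the solution in $(0,1)$ of*

$$\gamma+\ln(2-\gamma)=2-\gamma-e^{-\gamma}.$$

*Let $\delta\approx0.8999$ be the common value of the two sides, and let $c:=1+e^{-\gamma}/\delta<1.6853$. If the $\alpha_j$ are pairwise independent with density $g_c$, then*

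$$\mathrm E[C_j]\le c\,(M_j+p_j/2)\qquad\text{for every job }j.$$

*Consequently, both the delayed schedule and the $(\alpha_j)$-schedule have expected cost at most $cZ_D=cZ_R$.*

The definitions give $(c-1)\delta=e^{-\gamma}$ and $c\delta=2-\gamma$. Hence $c/(c-1)=e^\delta$, so this $\delta$ is the truncation point in (6).

*Proof.* Fix $j$, and put $u_k(x):=\eta_k(t_j(x))$. By Lemma 2.1, $\iota(t_j(x))$ is a constant $\iota_j$. Integrating (1) along $t=t_j(x)$ gives

$$M_j+p_j/2=\iota_j+p_j+\sum_{k\ne j}p_k\int_0^1u_k(x)\,dx.$$

For $k\ne j$, the variable $\eta_k(T_j)=u_k(\alpha_j)$ is independent of $\alpha_k$. So (5) and Lemma 3.2 give

$$\mathrm E[C_j]\le\iota_j+c\delta\,p_j+c\sum_{k\ne j}p_k\,\mathrm E\big[\min\{u_k(\alpha_j),\delta\}\big].$$

Since $\delta\le1\le c$, it remains to check that

$$\mathrm E\big[\min\{u_k(\alpha_j),\delta\}\big]\le\int_0^1u_k(x)\,dx.\tag{7}$$

This is clear if $u_k$ is constant. Otherwise, by Lemma 2.1, $u_k(x)=\mathbf 1[x>\mu]$ for some $\mu\in(0,1)$, and (7) reads $\delta F(\mu)\le1-\mu$. For $\mu>\delta$ the left side is zero. For $\mu\le\delta$, the inequality $e^x\ge1+x$ yields

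$$\delta F(\mu)=2-\gamma-e^{\mu-\gamma}\le1-\mu.\tag{8}$$

The bound on the cost follows by summing with weights $w_j$ and applying Theorem 2.2. $\square$

### 3.3 Better bounds, with and without independence

**Theorem 3.4.** *Let every $\alpha_j$ have density $g_c$. The delayed schedule and the $(\alpha_j)$-schedule have expected cost at most $cZ$ in each of the following cases:*

(a) *$c\ge1.675$, and the joint distribution of the $\alpha_j$ is arbitrary;*

(b) *$c\ge1.633$, and the $\alpha_j$ are pairwise independent.*

This theorem bounds the total cost only, not each completion time. Part (a) contains the cost bound of Theorem 3.3 without its independence hypothesis. It also contains the bound 1.7451 of [6] for a common α. The tight instances mentioned in [6] concern the density with $c\approx1.7451$, so they do not conflict with the use of a smaller $c$.

We argue block by block, as was done for a fixed α in [5, 6]. The order of the jobs within a block will not matter, and the task is to bound the idle time. We first do this as if all jobs had unit size. For nonempty $U\subseteq N$, put

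$$X_U(t):=\sum_{k\in U}\big(\eta_k(t)-\mathbf 1[T_k<t]\big).$$

Let $\bar\alpha:=\int_0^\delta F(v)\,dv=c\delta-1$ be the mean of $g_c$. According to the case of the theorem, let

$$\begin{aligned}
\text{(a)}\quad\beta&:=\int_0^\delta\min\{F(v),F(\delta-v)\}\,dv=c\delta-2c+2\sqrt{c(c-1)},\\
\text{(b)}\quad\beta&:=\int_0^\delta F(v)F(\delta-v)\,dv=c\big((2c-1)\delta-2\big).
\end{aligned}$$

**Lemma 3.5.** *In either case, $\mathrm E[\sup_tX_U(t)]\le\bar\alpha+(|U|-1)\beta$.*

*Proof.* The function $X_U$ is nondecreasing except for a drop just after each $T_l$ with $l\in U$. It starts and ends at 0. Its supremum is therefore attained at one of these times $T_l$.

In $X_U(T_l)$, job $l$ contributes $\alpha_l$. A job $k\ne l$ contributes $\eta_k(T_l)-\mathbf 1[\alpha_k\le\eta_k(T_l)]$. This vanishes when $\eta_k(T_l)\in\{0,1\}$, so it vanishes unless $k$ encloses $l$.

Let $f$ be the job of $U$ that starts first in the LP schedule. Then $X_U(T_f)=\alpha_f$. Assign to every other $l\in U$ a *parent* $k\in U$ and a number $\mu\in[0,1)$ as follows.

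- If some job of $U$ encloses $l$, let $k$ be the last such job to start. Let $\mu$ be the fraction of $k$ processed before $l$ starts.
- Otherwise, let $k:=f$ and $\mu:=0$.

These choices do not depend on the $\alpha_j$. The jobs of $U\setminus\{k\}$ that enclose $l$ are exactly those that enclose $k$. They do not run during the span of $k$, so they contribute equally to $X_U(T_l)$ and $X_U(T_k)$. Hence

$$X_U(T_l)-X_U(T_k)=\alpha_l-V_l,\qquad\text{where }V_l:=\alpha_k-\mu+\mathbf 1[\alpha_k\le\mu].$$

A parent starts before its child, so following parents leads from any job of $U$ to $f$. Therefore

$$\sup_tX_U(t)\le\alpha_f+\sum_{l\in U\setminus\{f\}}(\alpha_l-V_l)^+.\tag{9}$$

The variable $V_l\in(0,1]$ is $\alpha_k-\mu$ reduced modulo 1. For $0\le v\le\delta$, the event $V_l\le v$ thus confines $\alpha_k$ to a set of length $v$. As $g_c$ increases on its support, this event has probability at most $F(\delta-v)$. Since $\Pr[\alpha_l>v]=F(v)$, we obtain in both cases

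$$\mathrm E[(\alpha_l-V_l)^+]=\int_0^\delta\Pr[V_l\le v<\alpha_l]\,dv\le\beta.$$

Taking expectations in (9) proves the lemma. $\square$

*Proof of Theorem 3.4.* Fix a block $S$, and write

$$r:=r(S),\qquad P:=p(S),\qquad Q:=\sum_{j\in S}p_j^2,\qquad p:=\max_{j\in S}p_j.$$

By (2) and (3), it suffices to show that

$$\sum_{j\in S}p_j\,\mathrm E[C_j]\le c\Big(rP+\frac{P^2+Q}2\Big).\tag{10}$$

Apply (4) to a job $j\in S$. The LP schedule processes only jobs of $S$ between $r$ and $T_j$. By Lemma 3.1, the idle term and the terms with $k\notin S$ therefore sum to at most

$$\iota(r)+\sum_{k\notin S}p_k\,h(\alpha_k,\eta_k(r)).$$

The time $r$ is not random, so Lemma 3.2 and (1) bound the expectation of this expression by $cr$.

The terms with $k\in S$ sum to

$$\sum_{k\in S}p_k\mathbf 1[T_k\le T_j]+\sum_{k\in S}p_k\big(\eta_k(T_l)-\mathbf 1[T_k<T_l]\big).$$

Multiplied by $p_j$ and summed over $j\in S$, the first sum gives $(P^2+Q)/2$, whatever the order of the jobs. The second sum equals $\sum_{i=1}^pX_{U_i}(T_l)$, where $U_i:=\{k\in S:p_k\ge i\}$ is the $i$th unit layer of $S$. Since $\sum_i|U_i|=P$, Lemma 3.5 bounds its expectation by $\bar\alpha p+\beta(P-p)$. As $Q\ge p^2$, inequality (10) follows once we show

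$$P\big(\bar\alpha p+\beta(P-p)\big)\le\frac{c-1}2\,(P^2+p^2).\tag{11}$$

It is enough to prove (11) for the smallest $c$ in each case, because $\bar\alpha$ and $\beta$ do not increase with $c$. To see this, substitute $v=\delta s$ in their defining integrals and note that

$$1-F(\delta s)=\frac{e^{\delta s}-1}{e^\delta-1}\qquad(0\le s\le1).$$

This is the slope of the chord of the concave function $y\mapsto y^s$ between $1$ and $e^\delta$. So $F(\delta s)$ is nondecreasing in $\delta$, and $\delta$ decreases with $c$.

If $\bar\alpha\le A$ and $\beta\le B$, then (11) follows from

$$(c-1-2B)P^2-2(A-B)Pp+(c-1)p^2\ge0.$$

This holds whenever $(A-B)^2\le(c-1)(c-1-2B)$. The closed forms for $\bar\alpha$ and $\beta$ give the following valid choices.

| Case | $c$ | $\delta<$ | $A$ | $B$ | $(A-B)^2$ | $(c-1)(c-1-2B)$ |
|---|---|---|---|---|---|---|
| (a) | 1.675 | 0.90886 | 0.523 | 0.300 | 0.049729 | 0.050625 |
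| (b) | 1.633 | 0.94771 | 0.548 | 0.241 | 0.094249 | 0.095583 |

This proves (11), and hence the theorem. $\square$

### 3.4 On-line and deterministic algorithms

In the on-line model, a job and its data become known at its release date. As in [6], we count arithmetic operations and random draws at unit cost.

**Corollary 3.6.**

(i) *Every instance satisfies $\mathrm{OPT}\le1.633\,Z_D=1.633\,Z_R$.*

(ii) *There is a randomized on-line algorithm that runs in $O(n\log n)$ time and is 1.633-competitive against an oblivious adversary.*

(iii) *A schedule of cost at most $1.675\,Z$ can be found deterministically, off-line, in $O(n^2)$ time.*

*Proof.* Part (i) follows from Theorems 2.2 and 3.4(b).

For (ii), simulate the LP schedule with a priority queue, breaking ties by order of arrival. Draw each $\alpha_j$ independently from $g_{1.633}$ when $j$ is released. The delayed schedule then uses no information about future jobs, and Theorem 3.4(b) applies.

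For (iii), use a common α and enumerate the resulting orders, as in [6]. The LP schedule has at most $n-1$ preemptions, since each is caused by the release of a job other than the first. As α grows, the order changes only when α passes a fraction at which some job is preempted. There are thus at most $n$ orders. Each can be read off the at most $2n-1$ pieces of the LP schedule and evaluated in $O(n)$ time. By Theorem 3.4(a), the best one costs at most $1.675\,Z$. $\square$

Part (iii) implies the deterministic 1.6853 guarantee of [6] without the method of conditional expectations.

## 4 Conclusion

The bound 1.6853 follows from one busy period, one exact expectation and one tangent line. Keeping the busy period formula as an equality also removes the need for independence and lowers the constant. We do not claim that 1.675 or 1.633 is best possible. The worst-case gap of the relaxations and the optimal randomized competitive ratio both lie between $e/(e-1)$ and 1.633, and we leave their exact values open.

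## References

[1] F. Afrati, E. Bampis, C. Chekuri, D. Karger, C. Kenyon, S. Khanna, I. Milis, M. Queyranne, M. Skutella, C. Stein and M. Sviridenko, "Approximation schemes for minimizing average weighted completion time with release dates", *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 32–43 (1999).

[2] C. Chekuri, R. Motwani, B. Natarajan and C. Stein, "Approximation techniques for average completion time scheduling", *SIAM Journal on Computing*, **31**, 146–166 (2001).

[3] M.E. Dyer and L.A. Wolsey, "Formulating the single machine sequencing problem with release dates as a mixed integer program", *Discrete Applied Mathematics*, **26**, 255–270 (1990).

[4] M.X. Goemans, "A supermodular relaxation for scheduling with release dates", *Proceedings of the 5th IPCO Conference*, Lecture Notes in Computer Science, vol. 1084, 288–300 (1996).

[5] M.X. Goemans, "Improved approximation algorithms for scheduling with release dates", *Proceedings of the 8th ACM-SIAM Symposium on Discrete Algorithms*, 591–598 (1997).

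[6] M.X. Goemans, M. Queyranne, A.S. Schulz, M. Skutella and Y. Wang, "Single machine scheduling with release dates", *SIAM Journal on Discrete Mathematics*, **15**, 165–192 (2002). Statement numbers refer to the manuscript of August 2001.

[7] S. Jäger, "An improved greedy algorithm for stochastic online scheduling on unrelated machines", arXiv:2208.06815 (2022).

[8] E. Lübbecke, O. Maurer, N. Megow and A. Wiese, "A new approach to online scheduling: Approximating the optimal competitive ratio", *ACM Transactions on Algorithms*, **13** (2016).

[9] C. Phillips, C. Stein and J. Wein, "Minimizing average completion time in the presence of release dates", *Mathematical Programming*, **82**, 199–223 (1998).

[10] M. Skutella, "List scheduling in order of α-points on a single machine", in *Efficient Approximation and Online Algorithms*, Lecture Notes in Computer Science, vol. 3484, 250–291 (2006).

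[11] L. Stougie and A.P.A. Vestjens, "Randomized algorithms for on-line scheduling problems: How low can't you go?", *Operations Research Letters*, **30**, 89–96 (2002).
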